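\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\e}{\varepsilon}
\newcommand{\EE}{\mathbb{E}}

\title{Optimality of non-periodic inflow for some linear systems with a bottleneck entrance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a single compartment with a bottleneck entrance, the results of Sadeghi et al.\ and of Katriel show that no inflow, periodic or not, does better than the constant inflow with the same mean. We show that when several linear compartments share the capacity of the bottleneck, there may be no periodic optimum at all. We construct an open set of finite-dimensional systems, each having a positive-measure set of small mean inflow rates for which every optimal inflow is, in its long-time statistics, a train of bursts whose short and long gaps follow an irrational rotation. For specially designed infinite-dimensional systems and mean rates, the optimal inflow can be forced to encode any given uniquely ergodic subshift, and hence to have positive entropy.
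\end{abstract}

\section{Introduction}

When steady operation of a process is not the best, one usually looks for the best periodic operation \cite{colonius}. For planar systems this is known to suffice under suitable hypotheses \cite{artstein}. We ask whether it suffices for the problem of passing as much material as possible through a bottleneck.

Sadeghi et al.\ \cite{sadeghi} studied the model $x'=\sigma(t)(1-x)-\lambda x$, with occupancy $x$ and inflow rate $\sigma$, and showed that periodic switching cannot improve on constant inflow with the same mean. Katriel \cite{katriel} derived an identity for the loss and extended the conclusion to non-periodic inflows. Massas and Margaliot \cite{massas} recently proved that periodic rates give no gain in the ribosome flow model. On the other hand, Heyman \cite{heyman} showed that time-varying arrivals can reduce the losses of a queue with finite capacity. So constant inflow is not always best, and we would like to know what can take its place.

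We let the material inside the bottleneck move among $N$ compartments:
\begin{equation}\label{de}
\mathbf x'=A\mathbf x+\sigma(t)(1-\mathbf 1^T\mathbf x)\,\mathbf b,\qquad \mathbf x(0)=0.
\end{equation}
Here $\mathbf b$ is a probability vector, and $A$ is a Hurwitz matrix with non-negative off-diagonal entries and non-positive column sums. The output rate is $-\mathbf 1^TA\mathbf x$, and $N=1$ gives the model above. The system is described by the fraction $G(t)=\mathbf 1^Te^{At}\mathbf b$ of admitted material which is still held after time $t$. If $J$ is the admitted flow, then
\begin{equation}\label{volt}
J(dt)=(1-o(t))\,\sigma(dt),\qquad o(t)=\int_{[0,t)}G(t-t')\,J(dt').
\end{equation}
This makes sense for the survival function $G$ of any continuous holding-time distribution. We allow $\sigma$ to be any locally finite non-negative measure, so that periodic impulses are among the competitors. An impulse of size $a$ at time $t$ admits the amount $(1-o(t))(1-e^{-a})$, as does a limit of short pulses.

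Total output and total admitted flow differ by at most $1$, so as in \cite{katriel} we set
$$\bar\sigma=\limsup_{\tau\to\infty}\frac{\sigma[0,\tau]}{\tau},\qquad w[\sigma]=\limsup_{\tau\to\infty}\frac{J[0,\tau]}{\tau}.$$
An inflow is \emph{optimal for $s$} if it maximizes $w[\sigma]$ subject to $\bar\sigma=s$. Rare modifications do not affect optimality, so only the long-time statistics of an optimal inflow can be determined. A \emph{statistical limit} of $\sigma$ is a limit in law, for the vague topology, of $\sigma$ translated by a time uniformly distributed in $[0,\tau_k]$, where $\tau_k\to\infty$ and $J[0,\tau_k]/\tau_k\to w[\sigma]$. Such limits exist when $\bar\sigma<\infty$, and they are stationary random measures on $\mathbb R$. For a periodic inflow the limit is the same inflow with a random phase.

In section \ref{finite} we find an open set of systems (\ref{de}) for which, on a set of mean rates of positive measure, every periodic inflow is strictly suboptimal. The optimal inflows consist of bursts, and the order of their short and long gaps is a rotation sequence
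\begin{equation}\label{rot}
\omega_n=\lfloor (n+1)\alpha+\theta\rfloor-\lfloor n\alpha+\theta\rfloor
\end{equation}
with $\alpha$ irrational. In section \ref{general} we show that, with a general holding time, the optimal inflow can be forced to be chaotic. Both constructions work at small mean rates, and the dimension in the first is large and not explicit. The results say that periodic inflows fail to attain the optimum. We do not claim that they stay a fixed distance below it.

The sequences (\ref{rot}) are known as optimizers for lattice gases and atomic chains \cite{hubbard,aubry}, for matrix products \cite{bousch}, and for routing to queues \cite{hajek}. In \cite{hajek} the decisions are binary and $\alpha$ is prescribed. Here timing and intensity are free, every mean is realized by periodic inflows, and the system itself selects $\alpha$. Non-periodic ground states of particles on a line appear in \cite{hamrick}. From this literature we take the idea of combining a double well with a repulsive tail, and the exchange argument for rotation sequences. The merging of mass in Lemma \ref{bursts} is the argument of Motzkin and Straus \cite{motzkin}, and penalizing the distance to an invariant set is a standard device in ergodic optimization \cite{jenkinson}.

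\section{Finitely many compartments}
\label{finite}

\begin{theorem}\label{main}
For some $N$ there is a non-empty, relatively open set of systems $(A,\mathbf b)$ as in (\ref{de}), each of which has an interval $I\subset(0,\infty)$ and a non-constant, non-increasing Lipschitz function $\alpha:I\to[0,1]$ with the following properties.

(i) For each $s\in I$ an optimal inflow exists. Every statistical limit of every such inflow is almost surely a train of bursts separated by gaps without inflow. Writing $0$ or $1$ for a gap shorter or longer than a fixed threshold, one obtains a sequence (\ref{rot}) with $\alpha=\alpha(s)$.

(ii) The set of $s\in I$ with $\alpha(s)$ irrational has positive Lebesgue measure. For these $s$, no periodic inflow of any period is optimal.
\end{theorem}

Note that (i) also rules out, for these $s$, alternating ever more slowly among finitely many periodic regimes.

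To prove the theorem we express the loss of output as an energy, show that its minimizers consist of bursts, and then determine the order of the gaps. The first two steps will be used again in section \ref{general}.

\subsection{The energy of an inflow}

We consider continuous non-increasing kernels with $G(0)=1$, $G(\frac12)\ge\frac12$ and $0\le G(t)\le C_*e^{-t}$. Convergence of kernels means uniform convergence with a common $C_*$. Fix $\delta\in[0,\frac14]$, let $\psi(u)=u/(1-\delta u)$ for $u\le2$, and continue $\psi$ by its tangent line for $u>2$. For a measure $\nu\geq0$, with total mass denoted by $|\nu|$, put
$$U_\nu(t)=\int_{t'<t}G(t-t')\,\nu(dt'),\qquad V_\nu(t)=\int G(|t-t'|)\,\nu(dt'),$$
$$\psi_\nu(t)=\int_0^1\psi\big(U_\nu(t)+q\,\nu\{t\}\big)dq,\qquad E(\nu)=\int(\psi_\nu-1)\,d\nu .$$
Suppose that $\delta>0$ and that $\sigma$ admits $J=\delta\nu$. Solving (\ref{volt}) for $\sigma$ gives
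$$\sigma\ge\sigma_\nu:=\delta(1+\delta\psi_\nu)\nu,$$
with equality if the arguments of $\psi$ are at most $2$. Hence
\begin{equation}\label{id}
\sigma[0,\tau]-(1+\delta)J[0,\tau]\ge\delta^2E(\nu|_{[0,\tau]}),
\end{equation}
with equality under the same condition.

If $T$ is the non-decreasing quantile function of a finite measure $\nu$, then
\begin{equation}\label{quant}
E(\nu)=\int_0^{|\nu|}\Big[\psi\Big(\int_0^qG(T(q)-T(q'))\,dq'\Big)-1\Big]dq.
\end{equation}
So $E$ is jointly continuous in $G$, $\delta$ and $\nu$, the last under weak convergence. Also, $E(\nu)$ is the sum of $\frac12\int V_\nu\,d\nu-|\nu|$ and a functional which increases with $\nu$ and vanishes when $\delta=0$. Removing mass at $t$ therefore lowers $E$ at a rate of at least $V_\nu(t)-1$. Scale down to $4$ the mass of each interval $[\frac k2,\frac{k+1}2)$ whose mass is larger. The resulting measure $\nu^\circ\le\nu$ satisfies
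\begin{equation}\label{trim}
E(\nu)\ge E(\nu^\circ)+|\nu-\nu^\circ|.
\end{equation}
Let $E_*(\tau)$ be the infimum of $E$ over measures on $[0,\tau]$. Interactions are non-negative, so $E_*$ is superadditive and $P=-\lim E_*(\tau)/\tau$ exists. By (\ref{trim}), $P$ is finite and continuous in $(G,\delta)$.

Call a measure on $\mathbb R$ \emph{bounded} if the masses of unit intervals are bounded. A \emph{surgery} removes its restriction to an interval $[t_1,t_2]$, translates the part on the right by $\ell\ge t_1-t_2$, and inserts any finite measure on $[t_1,t_2+\ell]$. Its \emph{cost} is the change in $E$ plus $P\ell$. This is defined by truncating the measure far away. Since $\psi$ is Lipschitz and $G$ decays exponentially, the part of a bounded measure at distance more than $R$ affects the cost by $O(e^{-R/2})$. Costs add when surgeries are composed. A \emph{ground state} is a bounded measure on which every surgery has non-negative cost.

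\begin{lemma}\label{ground}
(a) Ground states exist. Each satisfies $V_\nu\le1$ on its support and $E(\nu|_{[0,\tau]})/\tau\to-P$. If $\delta=0$, then also $V_\nu\ge1$ everywhere.

(b) If $(G_k,\delta_k)\to(G,\delta)$, any sequence of corresponding ground states has a subsequence converging vaguely to a ground state for $(G,\delta)$.

(c) Let $\delta>0$, and let $\nu$ be a measure on $[0,\infty)$ with $U_\nu(t)+\nu\{t\}\le2$, $\nu[0,\tau]/\tau\to\bar\nu$ and $E(\nu|_{[0,\tau]})/\tau\to-P$. Then $\sigma_\nu$ is optimal for
\begin{equation}\label{s}
s=(1+\delta)\delta\bar\nu-\delta^2P.
\end{equation}
Every statistical limit of any inflow optimal for $s$ is the law of $\sigma_\mu$, where $\mu$ is a stationary random ground state.
\end{lemma}

To prove Lemma \ref{ground}, note that the inequalities for $V_\nu$ follow by removing or adding a small mass. They show that ground states have mass at most $2$ on intervals of length $\frac12$. Replacing $\nu|_{[0,\tau]}$ by a bounded near-minimizer gives $E(\nu|_{[0,\tau]})=E_*(\tau)+O(1)$. If the endpoints of a surgery are not atoms, which we can arrange by enlarging its interval, then its cost is continuous in $(G,\delta)$ and under vague convergence of uniformly bounded measures. This gives (b).

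Next let $\nu_k$ be uniformly bounded measures on $[0,\tau_k]$ with $E(\nu_k)/\tau_k\to-P$. We claim that any limit law of their random translates is carried by ground states. Otherwise, by the continuity just noted, a positive fraction of the translates admit a surgery of bounded size near the origin with cost at most $-\gamma<0$. Choose a number proportional to $\tau_k$ of these places, separated by a large fixed distance, and perform the surgeries in turn. Each costs at most $-\gamma/2$. We obtain a measure on an interval of length $\tau'=O(\tau_k)$ with $E+P\tau'\le-c\tau_k$ for some $c>0$, contradicting the definition of $P$. The claim follows, and it completes the proof of (a).

By (\ref{id}), every inflow with mean $s$ satisfies $(1+\delta)w[\sigma]\le s+\delta^2P$, and $\sigma_\nu$ gives equality. Let $\sigma$ be any optimal inflow, admitting $\delta\mu$, and restrict it to the intervals $[0,\tau_k]$ which define a statistical limit. Then (\ref{id}) and (\ref{trim}) give
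$$E(\mu^\circ)=-P\tau_k+o(\tau_k),\qquad |\mu-\mu^\circ|=o(\tau_k),\qquad |\sigma-\sigma_{\mu^\circ}|=o(\tau_k).$$
By (\ref{quant}), the map $\mu\mapsto\sigma_\mu$ is continuous on uniformly bounded measures. Applying the claim to $\mu^\circ$, we obtain (c).

\subsection{Formation of bursts}

\begin{lemma}\label{bursts}
Fix $C$ and let $\e$ be small. Suppose that $G_0=1$ on $[0,c]$, where $1-2\e\le c<1$, that $G_0$ is strictly decreasing on $[c,2]$, and that $G_0(t)\le C\e e^{-t}$ for $t\ge1$.

(a) For $(G_0,0)$ we have $P=\frac12+O(\e)$. Every ground state is a bi-infinite train of atoms with masses $m_n=1+O(\e)$ and gaps $c<y_n\le1+O(\e)$. The constants depend only on $C$.

(b) Given $r>0$, if $(G,\delta)$ is close enough to $(G_0,0)$, then every ground state is a train of bursts of width less than $r$. The mass of each burst and the following gap are within $r$ of a mass and gap in some ground state for $(G_0,0)$.
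\end{lemma}

To prove Lemma \ref{bursts}, take $\delta=0$. Unit masses at the integers give $P\ge\frac12-O(\e)$. An interval of length $c$ carrying mass $m$ contributes at least $\frac12m^2-m\ge-\frac12$ to $E$, so $P\le1/(2c)$.

Call a ground state \emph{separated} if distinct points of its support are more than $c$ apart. For such a state we use three surgeries. Shortening an empty interval to length $1$ shows that $y_n\le1+O(\e)$. Lengthening $y_n$ to at least $1$ shows that $m_nm_{n+1}G_0(y_n)=O(\e)$. Lengthening both gaps next to an atom to at least $1$, and then giving it mass $1$, shows that $(m_n-1)^2=O(\e)$. Thus $G_0(y_n)=O(\e)$, and the equation $V_\nu=1$ at the atom gives $m_n=1+O(\e)$.

Two separated ground states cannot differ only in the position of one atom. Indeed, $V_\nu$ would then take different values at the preceding atom, whereas both values equal $1$.

Now suppose that a ground state has support points $t<t'\le t+c$. Since $V_\nu=1$ on the support and $G_0=1$ on $[0,c]$, redistributing mass within a subset of the support of diameter at most $c$ has zero cost, and so produces another ground state. By Lemma \ref{ground}(b) we may do this infinitely often. First partition $\mathbb R$ into short intervals of equal length, with $t$ and $t'$ interior to different ones, and collapse the mass of each interval to an atom, keeping atoms at $t$ and $t'$. Then go through the other atoms in turn, merging each into a remaining atom within distance $c$ if there is one. In the limit, $t,t'$ is the only pair at distance at most $c$. Merging this pair at $t$, or at $t'$, gives two separated ground states which differ in the position of one atom. This contradiction proves (a).

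Moreover, $V_\nu>1$ away from the atoms. Otherwise we could move the nearest atom, at zero cost, to another point where $V_\nu=1$, and get the same contradiction. Let $(G_k,\delta_k)\to(G_0,0)$ and take arbitrary translates $\nu_k$ of corresponding ground states. Along a subsequence they converge to a ground state $\nu$, and $V_{\nu_k}\to V_\nu$ locally uniformly. Since $V_{\nu_k}\le1$ on the support of $\nu_k$, on each compact interval these supports eventually lie in any given neighbourhood of the atoms of $\nu$. The masses converge as well, and (b) follows.

\subsection{Choice of the system}

Put $\lambda=10$ and $\rho=e^{-\lambda}$. We first fix a small $\e$, and then a much smaller $\eta\le\e^{10}$. The constants in $O(\cdot)$ are independent of both.

Choose smooth non-increasing functions $g_1$ on $[-1,\infty)$ and $g_2$ on $\mathbb R$, both vanishing on $[5,\infty)$, as follows. The function $\Phi(x)=g_1(x)+\frac x2-1$ equals $\frac12(x-\omega)^2$ near each $\omega\in\{0,1\}$, is positive elsewhere, and has $\Phi(-1)=1$. The function $g_2$ is constant on $(-\infty,-2]$ and equals $\frac12(4-x)^2$ on $[-1,3]$. For $|h|\le\frac12$ let
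$$G_h(t)=\e e^{-\lambda t}+(1-h)\e^2g_1\Big(\frac{t-1}{\e^2}\Big)+\e^4g_2\Big(\frac{t-2}{\e^2}\Big),\qquad t\ge1-\e^2.$$
Set $G_h=1$ on $[0,1-2\e^2]$, and join the two pieces so that $G_h$ is smooth, strictly decreasing between them, and affine in $h$. The term $g_1$ provides two preferred gaps, and $h$ tilts the balance between them. The other two terms will make long gaps repel one another.

Lemma \ref{bursts} applies to $G_h$. In a ground state for $(G_h,0)$, change one gap to $1+\e^2x$, where $x\ge-1$. The cost, divided by $\e^2$, is
$$\Phi(x)-hg_1(x)+r(x),\qquad |r'|\le C_1\e,$$
with $C_1$ independent of $h$. From now on let $|h|\le h_0:=3C_1\e$. On $[-2,-1]$ the scaled cost is at least its value at $-1$ minus $P$, which exceeds its value at $0$. The actual gap minimizes the cost, so
\begin{equation}\label{wells}
y_n=1+\e^2(\omega_n+O(\e)),\qquad\omega_n\in\{0,1\}.
\end{equation}
Comparing $x$ with $x\pm1$ shows that all $\omega_n$ equal $0$ when $h=h_0$, and all equal $1$ when $h=-h_0$.

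Write $K_h=G_h-\e e^{-\lambda t}$. We say that a kernel $G$ is \emph{near} $G_h$ if $G=\e'e^{-\lambda't}+K$, where
\begin{equation}\label{near}
|\e'-\e|+|\lambda'-\lambda|+\max_{j\le2}\,\sup_{t\ge0}\,e^{3\lambda t}|(K-K_h)^{(j)}(t)|<\eta .
\end{equation}
Such kernels can be realized by (\ref{de}). Let $\chi$ increase smoothly from $0$ on $[0,3]$ to $1$ on $[4,\infty)$. Then
$$-G_h'=f_1+f_2*\lambda e^{-\lambda t},\qquad f_1=-(1-\chi)G_h',\quad f_2=\e\chi'e^{-\lambda t},$$
where $f_1,f_2$ are smooth, non-negative and supported in $(0,4]$. For a large integer $M$, replace $f_i$ by the mixture of Erlang densities
$$f_i^M(t)=\sum_{k<4M}\Big(M\int_{k/M}^{(k+1)/M}f_i\Big)e^{-Mt}\frac{(Mt)^k}{k!},$$
which has the same integral. Differentiating this sum replaces its coefficients by their difference quotients. By the law of large numbers for the Poisson distribution, $f_i^M\to f_i$ on $[0,5]$ together with each derivative. For $t\ge5$ each derivative is at most a constant times $e^{-cMt}$, with $c>0$. The resulting survival function is
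$$e^{-\lambda t}\int_0^\infty f_2^M(u)e^{\lambda u}du+\int_t^\infty\big[f_1^M(u)+f_2^M(u)(1-e^{\lambda(u-t)})\big]du,$$
so it satisfies (\ref{near}) for large $M$.

This survival function comes from two chains of $4M$ compartments with rate $M$, the second of which feeds one compartment with exit rate $\lambda$. We thus have systems $(A,\mathbf b_h)$, with $\mathbf b_h$ affine in $h$. The eigenvalue $-\lambda$ of $A$ is simple, and all the others equal $-M<-4\lambda$. By continuity of the spectral projections, (\ref{near}) also holds for all systems close to $(A,\mathbf b_h)$.

\subsection{Reduction to binary sequences}

Let $G$ be near $G_h$ and let $\delta\le\eta$. We drop the primes on $\e'$ and $\lambda'$, since the differences are absorbed by the error terms below. Describe burst $n$ of a ground state by its mass $m_n$, its centre of mass $t_n$, and its quantile function $T_n(q)=t_n+\e^2\zeta_n(q)$, $0\le q\le1$. Write
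$$y_n=t_{n+1}-t_n=1+\e^2x_n,\qquad x_n=\omega_n+\xi_n .$$
By Lemma \ref{bursts}, (\ref{wells}) and compactness of the range of $h$, for small $\eta$ each $\phi_n=(m_n,\xi_n,\zeta_n)$ lies in the convex set
$$\mathcal B=\Big\{|m-1|,\,|\xi|,\,\sup|\zeta|\le C_2\e,\quad \zeta\text{ non-decreasing},\quad \int_0^1\zeta=0\Big\},$$
where $C_2\ge1$ is a constant. We use the $L^2$ norm for $\zeta$.

Let $U_n(q)$ be the argument of $\psi$ in (\ref{quant}) at the point $q$ of burst $n$, and set
$$H_n=m_n\int_0^1\psi(U_n)\,dq-m_n+Py_n,\qquad H=\sum_nH_n .$$
The sum is formal, but its partial derivatives converge. We extend $H$ to $\omega_n\in[0,1]$ by writing $G=G_h+(G-G_h)$ and using $1-\frac x2+\frac12(x-\omega_n)^2$ in place of $g_1(x)$ in the interaction of bursts $n$ and $n+1$. This changes nothing for binary sequences. Put
$$z_n=\sum_{i<n}m_i\int e^{-\lambda(t_n-T_i)},\qquad \tilde z_n=\sum_{i>n}m_i\int e^{-\lambda(T_i-t_n)},\qquad \kappa_n^\pm=\int e^{\pm\lambda\e^2\zeta_n}.$$
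Both $z_n$ and $\tilde z_n$ equal $\rho/(1-\rho)+O(\e)$, and
\begin{equation}\label{z}
z_{n+1}=e^{-\lambda y_n}(z_n+m_n\kappa_n^+).
\end{equation}
Since the $\zeta_n$ have mean zero,
\begin{align*}
H_n={}&\tfrac12m_n^2-m_n+Py_n+\e m_nz_n\kappa_n^-+\e^4g_2(-2)m_{n-1}m_n\\
&+\tfrac{1-h}2\e^2m_{n-1}m_n\big(2-x_{n-1}+\xi_{n-1}^2+\|\zeta_{n-1}\|^2+\|\zeta_n\|^2\big)\\
&+\tfrac12\e^4m_{n-2}m_n\big((4-x_{n-2}-x_{n-1})^2+\|\zeta_{n-2}\|^2+\|\zeta_n\|^2\big)+R_n .
\end{align*}
The remainder $R_n$ comes from $\delta$ and from the error in (\ref{near}). We regard it as a function of $z_n$ and of $(\phi_i,\omega_i)_{i\le n}$. Its first and second derivatives are then $O(\eta)$, and those involving the index $i$ are $O(\eta\rho^{2(n-i)})$. In particular, \emph{the past acts at the slow rate $\rho$ only through $z_n$}. With dots for the contributions of the remainders, differentiation gives
\begin{align}
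\partial_{m_n}H={}&m_n-1+\e z_n\kappa_n^-+\e\tilde z_n\kappa_n^+\nonumber\\
&-\tfrac{1-h}2\e^2(m_{n-1}\omega_{n-1}+m_{n+1}\omega_n)+\e^2\ell_n+\cdots,\label{dm}\\
F_n:=\e^{-2}\partial_{\omega_n}H={}&P-\tfrac{1-h}2m_nm_{n+1}-\e\lambda(z_n+m_n\kappa_n^+)\tilde z_n\nonumber\\
&-\e^2\sum_{i=n-1}^nm_im_{i+2}(4-x_i-x_{i+1})+\cdots,\label{F}\\
\e^{-2}\partial_{\xi_n}H={}&(1-h)m_nm_{n+1}\xi_n+F_n+\cdots,\label{dxi}\\
\e^{-2}\nabla_{\zeta_n}H={}&m_n\big[(1-h)(m_{n-1}+m_{n+1})+\e^2(m_{n-2}+m_{n+2})\big]\zeta_n\nonumber\\
&+\e\lambda m_n\big(\tilde z_ne^{\lambda\e^2\zeta_n}-z_ne^{-\lambda\e^2\zeta_n}\big)+\cdots.\label{dzeta}
\end{align}
Here $\ell_n$ involves only indices within distance $2$ of $n$, and has Lipschitz constants $O(1)$ in $\phi$ and $O(\e^2)$ in $\omega$.

Call $\phi\in\mathcal B^{\mathbb Z}$ an \emph{equilibrium} for $\omega$ if $\nabla_{\phi_n}H\cdot(\varphi-\phi_n)\ge0$ for all $n$ and all $\varphi\in\mathcal B$. Every ground state is an equilibrium for its own sequence $\omega$. The equilibria are the fixed points of
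$$\phi_n\mapsto\Pi\big(m_n-\partial_{m_n}H,\ \xi_n-\e^{-2}\partial_{\xi_n}H,\ \zeta_n-\tfrac12\e^{-2}\nabla_{\zeta_n}H\big),$$
where $\Pi$ is the nearest-point projection on $\mathcal B$. This projection is non-expansive in each of the three components, and by (\ref{dm}) it leaves the first unchanged. Thus $\partial_{m_n}H=0$ at an equilibrium.

By (\ref{dm})--(\ref{dzeta}), the Lipschitz constants of this map are $O(\e)4^{-|n-i|}$ in $\phi_i$ and $O(\e^2)4^{-|n-i|}$ in $\omega_i$. The one exception is that the new $\xi_n$ depends on $m_n,m_{n+1}$ with constant $O(1)$. So the map is a contraction for the norm $\sup_n(|m_n|+\sqrt\e|\xi_n|+\sqrt\e\|\zeta_n\|)$, and each $\omega$ has a unique equilibrium. We write $H_n(\omega)$ for the value of $H_n$ there.

Let $\Delta$ denote the difference between the equilibria of two sequences, and put
$$a_n=|\Delta m_n|+|\Delta\xi_n|+\|\Delta\zeta_n\|,\qquad Z_n=\Delta z_n,\qquad\Omega_n=\sum_k2^{-|n-k|}|\Delta\omega_k|.$$
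Applying the same Lipschitz bounds to $\sup_n|\Delta m_n|/\Omega_n$ and $\sup_na_n/\Omega_n$, and then using (\ref{dm}) again, we get
\begin{equation}\label{resp}
a_n+|Z_n|=O(\e^2\Omega_n),\qquad\Delta m_n=\tfrac12\e^2(\Delta\omega_{n-1}+\Delta\omega_n)+O(\e^3\Omega_n).
\end{equation}
In particular, the influence of $\omega_k$ on $H_n(\omega)$ decays exponentially in $|n-k|$.

The equilibrium is also Lipschitz in the parameters of $H$. For two nearby equilibria, $\nabla_{\phi_n}H\cdot\Delta\phi_n$ is non-negative at one and non-positive at the other, so it is of second order. Consequently we may hold $\phi$ fixed when differentiating the equilibrium energy with respect to $\omega$ or to a parameter.

\subsection{The order of the gaps}

The main step is the following exchange inequality.

\begin{lemma}\label{twist}
Let $u,u'$ be binary sequences indexed by $n\le0$, with $u_0=0$ and $u_0'=1$. Let $v,v'$ be binary sequences indexed by $n\ge1$ which first differ at $j$, with $v_j=0$ and $v'_j=1$. Then
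$$\sum_n\big[H_n(uv)+H_n(u'v')-H_n(uv')-H_n(u'v)\big]\ge\gamma_j>0,$$
where $\gamma_j$ depends only on $j$ and $\e$.
\end{lemma}

To prove Lemma \ref{twist}, take any $\tilde v\in[0,1]^{\mathbb N}$ and let $\Delta$ denote the change from $u\tilde v$ to $u'\tilde v$. By (\ref{z}),
\begin{equation}\label{Z}
Z_{n+1}=\rho(Z_n+\Delta m_n)-\frac{\lambda\rho}{1-\rho}\e^2\Delta\omega_n+O(\e)\big(|Z_n|+a_n+\e^2|\Delta\omega_n|\big).
\end{equation}
Together with (\ref{resp}) and $\lambda=10$, this gives $\sup|Z_n|\le\e^2/100$. Since $\Delta m_1=\frac12\e^2+O(\e^3)$, it also gives $Z_2\ge\rho\e^2/3$. We must show that this positive signal dominates the errors at every distance. Put
$$\mathcal N_n=\sup_i\,(\rho/2)^{\max(n-i,0)}\big(a_i+|Z_i|+\e^2|\Delta\omega_i|\big),\qquad\mathcal M_n=\sup_{i\ge n}a_i.$$
The sequence $\mathcal N_n$ is non-increasing, and $\mathcal N_2\le LZ_2$ for a constant $L\ge4$ independent of $\e$. Since $\rho^2<\rho/2$, the dotted terms in (\ref{dm})--(\ref{dzeta}) change by $O(\eta\e^{-2}\mathcal N_n)$.

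Let $n\ge2$. Then $\Delta\omega_i=0$ for $i\ge n-1$, and $\Delta\tilde z_n=O(\mathcal M_n)$. The fixed point equations give
$$\Delta m_n=-\e Z_n+O(\e\mathcal M_n+\e^2\mathcal N_n),\qquad a_n=O(|\Delta m_n|+|\Delta m_{n+1}|+\e\mathcal N_n).$$
Hence $\mathcal M_n=O(\e\mathcal N_n)$. Substituting this back, and using (\ref{Z}), we obtain
\begin{equation}\label{step}
\Delta m_n=-\e Z_n+O(\e^2\mathcal N_n),\qquad Z_{n+1}=\rho Z_n+O(\e\mathcal N_n).
\end{equation}
The second relation, applied at all indices from $n$ on, gives $\sup_{i>n}|Z_i|\le\rho|Z_n|+O(\e\mathcal N_n)$. Therefore
$$\mathcal N_{n+1}\le\max\big\{\tfrac\rho2\mathcal N_n,\ \rho|Z_n|+O(\e\mathcal N_n)\big\}.$$
If $\mathcal N_n\le LZ_n$ and $\e$ is small, these estimates imply
$$\tfrac\rho2Z_n\le Z_{n+1}\le2\rho Z_n,\qquad\mathcal N_{n+1}\le LZ_{n+1}.$$
By induction this holds for all $n\ge2$. Now (\ref{F}), (\ref{resp}) and (\ref{step}) give
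$$\Delta F_1=\tfrac34\e^2+O(\e^3),\qquad\Delta F_n=\e Z_n\Big(\frac{1+\rho}2-\frac{\lambda\rho}{1-\rho}+O(\e)\Big)\quad(n\ge2).$$
Thus $0<\Delta F_{n+1}\le\frac13\Delta F_n$ for all $n\ge1$, and $\Delta F_j$ has a positive lower bound depending only on $j$ and $\e$.

If $v$ and $v'$ differ at finitely many places, take $\tilde v=v+\theta(v'-v)$ and differentiate in $\theta$. The sum in the lemma equals
$$\e^2\int_0^1\sum_{n\ge j}(v'_n-v_n)\Delta F_n\,d\theta\ \ge\ \frac{\e^2}2\int_0^1\Delta F_j\,d\theta.$$
The general case follows by approximation, since the terms of the sum in the lemma are uniformly $O(2^{-|n|})$. This proves Lemma \ref{twist}.

\medskip
Let $\mathcal L$ be the set of finite words which occur infinitely often in the sequence of some ground state. We claim that $\mathcal L$ contains no pair of words $0p0$ and $1p1$. Otherwise, cut one ground state after the first letter of two distant occurrences of $0p0$, and cut another (possibly a copy of the same one) likewise at two distant occurrences of $1p1$. Exchange the middle pieces of the two sequences and pass to the new equilibria. By (\ref{resp}), each of the two changes is a limit of surgeries, and so has non-negative cost. By Lemma \ref{twist}, applied at both cuts, the sum of the two costs is at most $-2\gamma_{|p|+1}+o(1)$ as the lengths of the pieces grow. This is a contradiction.

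We now use classical facts from \cite[Section 2.1]{lothaire} and \cite{morse}. An infinite set of binary words which is closed under taking subwords, and contains no pair $0p0$, $1p1$, is \emph{balanced}: the numbers of ones in two of its words of equal length differ by at most one. It has a \emph{slope} $\alpha$, such that the number of ones in any of its words of length $k$ is within $1$ of $k\alpha$. The bi-infinite balanced sequences of slope $\alpha$ carry exactly one invariant probability measure, namely the law of (\ref{rot}) with $\theta$ uniform in $[0,1]$. We denote its expectation by $\langle\cdot\rangle_\alpha$.

Thus $\mathcal L$ has a slope $\alpha(G,\delta)$. By recurrence, the sequence of any stationary random ground state has all its words in $\mathcal L$, so it is almost surely of the form (\ref{rot}) with this slope. Taking limits of ground states with balanced sequences and using Lemma \ref{ground}(b), we see that $\alpha(G,\delta)$ is continuous.

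\subsection{Dependence on the mean input rate}

It remains to show that the slope varies with the mean rate, in a Lipschitz manner. For the systems $(A,\mathbf b_h)$, treat $P=\frac12+O(\e)$ for the moment as a free parameter, and put $\mathcal H(\alpha;P,\delta,h)=\langle H_0\rangle_\alpha$. At the true value of $P$ we have $\mathcal H\ge0$ for all $\alpha$, by the definition of $P$. At the ground-state slope we have $\mathcal H=0$, by Lemma \ref{ground}(a).

Since $\partial_\delta\psi=\psi^2$, the derivatives of $\mathcal H$ in $P,\delta,h$ are the averages of
$$y_0=1+O(\e),\qquad Q=m_0\int_0^1\psi(U_0)^2dq=\tfrac13+O(\e),\qquad\partial_hH_0=O(\e).$$
When the binary sequence is changed, (\ref{resp}) gives, up to errors $O(\e^3\Omega_0)$,
$$\Delta y_0=\e^2\Delta\omega_0,\qquad\Delta U_0(q)=q\Delta m_0-\tfrac12\e^2\Delta\omega_{-1},$$
$$\Delta Q=\Delta m_0-\tfrac12\e^2\Delta\omega_{-1}=\tfrac12\e^2\Delta\omega_0,\qquad\Delta\partial_hH_0=\tfrac12\e^2\Delta\omega_{-1}.$$
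Couple two slopes $\alpha,\alpha'$ by using the same $\theta$ in (\ref{rot}). The letters at $k$ differ with probability at most $(2|k|+1)|\alpha-\alpha'|$, so $\EE\Omega_0=O(|\alpha-\alpha'|)$. Hence the difference quotients in $\alpha$ of $\langle y_0\rangle$, $\langle Q\rangle$ and $\langle\partial_hH_0\rangle$ are, respectively,
\begin{equation}\label{quot}
\e^2(1+O(\e)),\qquad\e^2(\tfrac12+O(\e)),\qquad\e^2(\tfrac12+O(\e)).
\end{equation}

Now pass from one pair $(h,\delta)$ to another, and let $\Delta$ denote the resulting changes, including those of the true $P$ and of the ground-state slope. The increment of $\mathcal H$ is non-negative at the old slope and non-positive at the new one. Integrating the derivatives of $\mathcal H$ along the segment between the two parameter points, we first obtain $\Delta P=-\frac13\Delta\delta+O(\e)(|\Delta\delta|+|\Delta h|)$. Subtracting the two increments and using (\ref{quot}), we then obtain
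\begin{equation}\label{mono}
\Delta\alpha\cdot\Big(\tfrac16\Delta\delta+\tfrac12\Delta h+O(\e)(|\Delta\delta|+|\Delta h|)\Big)\le0.
\end{equation}
With $\Delta h=0$ the argument applies to any fixed kernel near $G_h$, so its slope is non-increasing in $\delta$.

Fix $0<\delta_1<\delta_2\le\eta$. By Lemma \ref{bursts}(b) and the remark after (\ref{wells}), $\alpha(-h_0,\delta_1)=1$ and $\alpha(h_0,\delta_1)=0$. So there are $h<h'\le h+(\delta_2-\delta_1)/6$ with $\alpha(h',\delta_1)<\alpha(h,\delta_1)$. By (\ref{mono}),
$$\alpha(h,\delta_2)\le\alpha(h',\delta_1)<\alpha(h,\delta_1).$$
By continuity, $\alpha(\delta_2)<\alpha(\delta_1)$ for all systems in a neighbourhood of $(A,\mathbf b_h)$. This is the open set of the theorem. Fix a system in it.

A ground state with a balanced sequence has density $\bar\nu=\langle m_0\rangle/\langle y_0\rangle$. Averaging the equation $m_n\partial_{m_n}H=0$, and using $u\psi'(u)=\psi(u)+\delta\psi(u)^2$, we get
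$$2\Big\langle m_0\int\psi(U_0)\Big\rangle+\delta\langle Q\rangle=\langle m_0\rangle.$$
Together with $\mathcal H=0$, this gives $\bar\nu=2P-\delta\langle Q\rangle/\langle y_0\rangle$. The mean rate (\ref{s}) is therefore
$$s(\delta)=(2\delta+\delta^2)P-\delta^2(1+\delta)\frac{\langle Q\rangle_{\alpha(\delta)}}{\langle y_0\rangle_{\alpha(\delta)}}.$$
By (\ref{quot}), the last ratio has difference quotients $\e^2(\frac16+O(\e))$ in $\alpha$. At fixed $\alpha$, both this ratio and $P$ are Lipschitz in $\delta$, with constants independent of $\eta$. So $s(\delta)$ is continuous, and for $\delta_1\le\delta<\delta'\le\delta_2$,
$$s(\delta')-s(\delta)\ge\tfrac12(\delta'-\delta)+\tfrac17\e^2\delta_1^2\big(\alpha(\delta)-\alpha(\delta')\big).$$
Thus $\alpha$ is a non-constant, non-increasing Lipschitz function of $s$ on the interval $I=[s(\delta_1),s(\delta_2)]$. Lemma \ref{ground}(c) now gives (i), with threshold $1+\e^2/2$, since $\sigma_\mu$ and $\mu$ have the same support.

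The irrational numbers in $\alpha(I)$ have positive measure, and Lipschitz maps send null sets to null sets. So the preimage of these numbers has positive measure. A periodic optimal inflow would have a periodic sequence of gaps, and hence a rational slope. This proves (ii), and completes the proof of Theorem \ref{main}.

\section{Extension to general holding times}
\label{general}

We now allow a general survival function in (\ref{volt}). Let $X$ be a subshift over a finite alphabet, with shift $S$, and assume that it is uniquely ergodic, that is, it has exactly one invariant probability measure. On $Y=X\times\{0,1,2\}$ define the map
$$\mathsf S:\ (a,0)\mapsto(a,1)\mapsto(a,2)\mapsto(Sa,0).$$
This is the same system slowed down by a factor of three, and it is also uniquely ergodic.

\begin{theorem}\label{main1}
For every such $X$ there are a holding-time distribution with bounded density and bounded support, a mean rate $s>0$, and a continuous injection $y:Y\to(0,\infty)$ with the following property. An inflow optimal for $s$ exists, and every statistical limit of every such inflow is almost surely a train of impulses whose gaps are $(y(\mathsf S^np))_{n\in\mathbb Z}$ or $(y(\mathsf S^{-n}p))_{n\in\mathbb Z}$ for some $p\in Y$.
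\end{theorem}

There exist uniquely ergodic subshifts of positive entropy \cite{hahn}. For these, the gap sequence in every statistical limit of every optimal inflow has positive entropy.

To prove the theorem we encode $Y$ by the lengths of gaps, and choose $G$ so that the loss of output controls the violations of this code. Constants may now depend on $X$. We first fix a small $\e$, and then a much smaller $\delta>0$.

\subsection{The code}

Let the alphabet be $\{0,\dots,r-1\}$, let $\beta=100r$, and let $k_0,k_1,k_2,\ldots$ be the integers in the order $0,1,-1,2,-2,\ldots$ Put
$$x(a,i)=d_i+\sum_{j\ge0}a_{k_j}\beta^{-3j-i-1},\qquad(d_0,d_1,d_2)=(0,1,3),$$
and call $i$ the colour of $(a,i)$. The map $x$ is injective, and $\mathsf S^{\pm1}$ are Lipschitz for the metric $|x(p)-x(p')|$. Different colours use different digits. Hence, if $p,p'$ have different colours, the sum $x(p)+x(p')$ determines the unordered pair $\{p,p'\}$ in a Lipschitz manner.

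Call $(x(\mathsf S^np))_n$ and $(x(\mathsf S^{-n}p))_n$ \emph{code sequences}. For $j=1,2,3$ let $\mathcal Z_j$ be the set of sums of $j$ consecutive terms of code sequences. For any real sequence $(x_n)$ put
$$D_n=\sum_{j=1}^3\operatorname{dist}(x_n+\dots+x_{n+j-1},\mathcal Z_j).$$
We claim that for sequences in a fixed bounded interval there is a constant $L$, and a code sequence $\hat x$ depending only on $x_0$ and $x_1$, such that
\begin{equation}\label{shadow}
|x_k-\hat x_k|\le L^{|k|+1}\sum_{|j|\le|k|+1}D_j\qquad\text{for all }k.
\end{equation}
Indeed, let $x(p_n)$ be a point of $\mathcal Z_1$ nearest to $x_n$. Sums of two distinct $d_i$ are $1,3,4$, while sums of two equal ones are $0,2,6$. So if $D_n+D_{n+1}$ is small, then $p_n,p_{n+1}$ have different colours, and $p_{n+1}$ is within $O(D_n+D_{n+1})$ of $\mathsf S^{\pm1}p_n$, the sign being determined by the colours. Three of the $d_i$ add up to $4$ only if they are distinct. So if $D_{n+2}$ is also small, the sign is the same at the next step. Take for $\hat x$ the code of the orbit of $p_0$, in the direction indicated by $p_1$ (in either direction if their colours agree). Iteration gives (\ref{shadow}) when all the $D_j$ involved are small. Otherwise (\ref{shadow}) holds by boundedness. We take $L$ larger than the Lipschitz constants of $\mathsf S^{\pm1}$.

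\subsection{The holding time}

Let $\chi$ be a function on $\mathcal Z_1$, to be chosen below, whose absolute value and Lipschitz constant are at most $\frac1{48}$. Extend it linearly across the gaps of $\mathcal Z_1$ and by constants outside. Define
$$g_j(x)=4(4-j)-\frac x{12}+\frac1{48}\operatorname{dist}(x,\mathcal Z_j)+\mathbf 1_{\{j=1\}}\chi(x),\qquad j=1,2,3.$$
These functions have slopes between $-\frac18$ and $-\frac1{24}$. Set $G(j+\e x)=\e g_j(x)$ for $-1\le x\le10$ if $j=1$, and for $|x|\le10$ if $j=2,3$. Set $G=1$ on $[0,1-2\e]$ and $G=0$ on $[\frac72,\infty)$, and interpolate linearly on the remaining intervals. Then $G$ is a survival function with Lipschitz constant $O(1/\e)$.

For fixed $\e$, these kernels form a compact family as $\chi$ varies, and they satisfy the hypotheses of Lemma \ref{bursts} with an absolute constant $C$. So for small $\delta$ every ground state consists of narrow bursts with masses $1+O(\e)$. The distance between any points of consecutive bursts is $1+\e x$ with $-3\le x\le C_3$, where $C_3$ is an absolute constant. Comparing slopes outside the intervals on which $G$ was prescribed gives
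\begin{equation}\label{lower}
G(j+\e x)\ge\e g_j(x)\quad\text{for }-3j\le x\le C_3j,\qquad\text{with equality on }\mathcal Z_j.
\end{equation}

We first consider trains of atoms, with masses $m_n\in[\frac12,\frac32]$. Replace the values $G(t_l-t_i)$, for $0<l-i\le3$, by arbitrary couplings $c_{il}=O(\e)$. The energy of atom $n$ is then
$$E_n=\int_{B_n}^{B_n+m_n}\psi(u)\,du-m_n,\qquad B_n=\sum_{i<n}c_{in}m_i.$$
The Hessian of $\sum E_n$ in the masses is the identity plus $O(\e)$, so this sum is convex. Put
$$\hat m_n=\frac{\psi(B_n+m_n)-\psi(B_n)}{1+\delta},\qquad\hat B_n=\sum_{l>n}c_{nl}\hat m_l.$$
The critical point equations are $\psi(B_n+m_n)+(1+\delta)\hat B_n=1$. By contraction they have a unique solution $m(c)$, on which a coupling at distance $k$ has influence at most $C(C\e)^{\max(k/3-2,0)}$. Together with the definition of $\hat m$, these equations are equivalent to
$$(1-\delta B_n-\delta m_n)(1-\delta\hat B_n)=(1-\delta B_n)(1-\delta\hat B_n-\delta\hat m_n)=\frac1{1+\delta}.$$
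Hence reversing time in the couplings interchanges $m$ and $\hat m$.

At $c=0$ the minimal energy per atom is $-P_\delta$, where $P_\delta=\frac12+O(\delta)$. The derivative of the energy in $c_{il}$ is $(1+\delta)m_i\hat m_l$. Integrating along $\theta c$, $0\le\theta\le1$, we find that jointly stationary random couplings and masses satisfy
\begin{equation}\label{pairs}
\EE E_0\ge-P_\delta+\EE\sum_{l=1}^3r_{0l},\qquad r_{il}=(1+\delta)c_{il}\int_0^1m_i(\theta c)\,\hat m_l(\theta c)\,d\theta,
\end{equation}
with equality when $m=m(c)$. The number $r_{il}$ attached to a pair of atoms is unchanged by time reversal.

For gaps $y_n=1+\e x_n$ with $x_n\in[-3,C_3]$, take $c_{il}=\e g_{l-i}(x_i+\dots+x_{l-1})$ and define
$$P^*=P_\delta-24\e,\qquad\varrho(x)=\big(P^*-\tfrac12\big)x_0+\frac1\e\sum_{\substack{i\le0<l\\ l-i\le3}}\frac{r_{il}-c_{il}}{l-i}.$$
By (\ref{lower}), (\ref{pairs}) and the definition of $g_j$, every stationary train of atoms with these ranges of masses and gaps has true energy satisfying
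\begin{equation}\label{cert}
\EE(E_0+P^*y_0)\ge\e\,\EE\Big(\frac{D_0}{48}+\chi(x_0)+\varrho(x)\Big).
\end{equation}
Equality holds for code sequences with masses $m(c)$.

The function $\varrho$ is invariant under $x_k\mapsto x_{-k}$. Since $r_{il}=c_{il}(1+O(\e))$, we have $\varrho=O(\e)$. By the decay of influence noted above, for small $\e$ its Lipschitz constant in $x_k$ is $O(\e)(4L)^{-|k|}$. Consider the map which sends $\chi$ to the function
$$x(p)\mapsto-\varrho\big((x(\mathsf S^kp))_k\big)\qquad\text{on }\mathcal Z_1.$$
This function has absolute value and Lipschitz constant $O(\e)$, and it depends continuously on $\chi$ in the uniform norm. The admissible $\chi$ form a compact convex subset of $C(\mathcal Z_1)$, so Schauder's theorem provides a fixed point. We take this as $\chi$, which completes the definition of $G$.

With this choice $\chi(\hat x_0)+\varrho(\hat x)=0$ for every code sequence $\hat x$, in either direction. Thus the trains given by code sequences have energy $-P^*$ per unit time, and $P\ge P^*$. For a general stationary sequence, (\ref{shadow}) gives $\EE|\chi(x_0)+\varrho(x)|=O(\e)\,\EE D_0$, so (\ref{cert}) becomes
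\begin{equation}\label{cert1}
\EE(E_0+P^*y_0)\ge\frac\e{100}\,\EE D_0.
\end{equation}

\subsection{Comparison with arbitrary inflows}

Take any stationary random ground state, and index its bursts so that they form a stationary sequence (the Palm version). Replace each burst by an atom of the same mass at a random time $\tau_n$, drawn independently from the normalized distribution of that burst. Inequality (\ref{cert1}) applies to the resulting train.

Drawing a fresh sample $\tau_3'$ in place of $\tau_3$ changes $x_2$, but it does not change $x_0$, $x_1$ or $\hat x$. So (\ref{shadow}) with $k=2$ gives
\begin{equation}\label{width}
\EE|\tau_3-\tau_3'|=O(\e)\,\EE D_0.
\end{equation}
The replacement preserves the mean gap. It also preserves the mean of the quadratic part of the energy, because $G=1$ within a burst. The rest of the energy involves $\psi(u)-u$, whose Lipschitz constant is $O(\delta)$. Since $G$ has Lipschitz constant $O(1/\e)$, (\ref{width}) shows that the mean of this part changes by $O(\delta)\,\EE D_0$ per burst. For the original ground state we therefore have
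$$0=\EE(E_0+Py_0)\ge(P-P^*)\,\EE y_0+\Big(\frac\e{100}-O(\delta)\Big)\EE D_0,$$
where the equality follows from Lemma \ref{ground}(a).

For small $\delta$ both terms on the right are non-negative, so $P=P^*$ and $\EE D_0=0$. By (\ref{width}) the bursts are atoms, and by (\ref{shadow}) their scaled gaps form a code sequence. Finally, take a train given by a code sequence, with masses $m(c)$. By unique ergodicity it has a density $\bar\nu$, and its energy per unit time is $-P$. Applying Lemma \ref{ground}(c) to its restriction to $[0,\infty)$ gives the theorem, with $y(p)=1+\e x(p)$ and $s$ as in (\ref{s}).

\end{document}
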